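\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\con}{c_{\mathrm{con}}}
\newcommand{\var}{c_{\mathrm{var}}}

\begin{document}
\title{The Value of Shift Work in a Mean Field Model of Electric Scooter Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the e-scooter model of Pender, Tao and Wikum, agents called \textbf{swappers} replace batteries at a constant rate and favor the emptier ones. We ask whether they would need fewer swaps if they worked in shifts, even when demand is constant. We study the mean field equations, with only the lowest battery bucket unrideable and no cap on the instantaneous swap rate. Let $K$ be the number of buckets, $R$ the ratio of the largest to the smallest choice weight, and $x$ the permitted fraction of empty scooters. Assume that one ride reaches a given bucket at least as easily from a nearer bucket as from a farther one. We prove that, over all such systems, the largest factor by which a schedule can reduce the number of swaps has order $\max\{1,M\}$, where $M=\min\{K/e,R,\log(1/x)\}$. It is asymptotic to $M$ when $M\to\infty$ and the other two terms grow faster. Without the assumption, the factor is unbounded with four buckets. Finally, when batteries drain one bucket at a time at a common rate and the weights follow a continuous profile, we find the optimal swap rate as $K\to\infty$. In this limit one short shift per discharge cycle is optimal, and constant staffing is optimal only for equal weights.
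\end{abstract}

\section{Introduction}

Nobody mows a lawn one blade at a time. Should a scooter company replace its batteries that way? Removable batteries allow a company to keep its e-scooters on the street and send out \textbf{swappers} with fresh ones. Every swap costs labor, so the company wants to keep the fleet rideable with as few swaps as it can.

Pender, Tao and Wikum \cite{PTW} built a stochastic model for this problem. They proved mean field and central limit theorems and used them to choose a constant number of swappers. A distinctive feature of their model is that swappers aim imperfectly. A swapper picks a scooter with probability proportional to a weight, which grows as the battery drains but is positive even for a full battery.

Imperfect aim makes the timing of the work matter, in two opposite ways. Working in shifts leaves empty scooters waiting for the next shift. However, it also synchronizes the fleet. At the start of a shift most batteries are well used, so the swappers only have to tell these apart from the ones they have just installed. Under constant staffing they face batteries at every level of charge and remove many good ones. We determine how large the net benefit can be.

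\subsection{Main Contributions of Paper}

Our results concern the mean field model of Section \ref{sec:model}, in which only bucket $0$ is unrideable and shifts may be arbitrarily intense.
\begin{itemize}
\item Under a monotonicity condition (M) on battery usage, no schedule beats constant staffing by more than a factor $M+O(1+M^{4/5})$, where $M=\min\{K/e,R,\log(1/x)\}$. The bound is uniform in the usage rates and the weights. Both usage matrices in \cite{PTW} satisfy (M).
\item We construct systems satisfying (M) that attain this bound up to an absolute constant for all $K,R,x$. They also show that each of $K/e$, $R$ and $\log(1/x)$ has the right leading constant.
\item For uniform one-bucket drain and a continuous weight profile, we solve the scheduling problem exactly as $K\to\infty$. The answer depends on the weights only through $R$.
\item Without (M), the factor is unbounded for $K=4$ and any fixed $R>1$ and $x\in(0,1)$.
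\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} discusses earlier work and sets up the two staffing problems. Section \ref{sec:main} states the main theorems and constructs the shift schedules. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:insights} treats fine buckets and non-monotone usage, and Section \ref{sec:num} gives a numerical example. We conclude in Section \ref{sec:concl}. Supporting proofs are in the Appendix.

\subsection{Preliminaries}

For a function $f$ of time we write $\bar f=\limsup_{H\to\infty}H^{-1}\int_0^Hf(t)\,dt$. Distributions are row vectors and $\one_k$ is the $k$th unit vector. Differential equations hold almost everywhere. We use Chebyshev's inequality that two nonincreasing functions of one random variable have nonnegative covariance. We also use Pr\'ekopa's theorem \cite{Prekopa} that integrating a log-concave function over some of its variables gives a log-concave function of the others.

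\section{Mean Field Model with Time Varying Staffing}\label{sec:model}

Replacing many units at fixed epochs is the block replacement policy of reliability theory, see Barlow and Proschan \cite{BP}. Replacement under Markovian deterioration with a constraint on failures goes back to Derman \cite{Derman}. In those models the operator decides which units to replace, whereas here the operator controls only the rate of swaps. Recently, Cheng and Yao \cite{CY} studied time varying control of an inventory-queue for battery swapping, where the demand and costs themselves vary in time.

In control theory, the advantage of a periodic input over a constant one with the same mean is called the gain of entrainment. It is absent in a bottleneck system \cite{Sadeghi} and in several cases of the ribosome flow model \cite{Ofir}. Katz, Kriecherbauer, Gr\"une and Margaliot \cite{Katz} show that it vanishes to first order near constant controls in a class of bilinear systems that includes master equations. Massas and Margaliot treat linear systems with a nonlinear output \cite{MM1} and nonlinear cascades \cite{MM2}. Our problem calls for a bound over controls of any amplitude and over a whole class of systems of any dimension. We know of no earlier bound of this kind for the model of \cite{PTW}.

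\subsection{Modeling Assumptions}

We use the first model of \cite{PTW} with riding threshold $K_U=1$, as in their numerical examples. The buckets are $0,\dots,K-1$ with $K\ge2$, and a scooter in bucket $0$ is called \emph{empty}.

\paragraph{Battery Usage:} A battery moves from bucket $i\ge1$ to bucket $j<i$ at rate $q_{ij}=\mu p_{ij}$, where $\mu$ is the ride rate and $(p_{ij})$ is the usage matrix. Any nonnegative rates can be obtained in this way. Put $q_i=\sum_{j<i}q_{ij}$ and assume $q_i>0$ for $i\ge1$. Let $X$ be the chain with these rates, $Q$ its generator, and $\tau$ its hitting time of $0$. We write $\E_i$ when $X_0=i$, and $\E=\E_{K-1}$. We call usage \emph{monotone} if
\begin{equation}\tag{M}
q_{ij}\ge q_{i+1,j}\qquad\text{for all }0\le j<i\le K-2.
\end{equation}
This holds for the matrix that \cite{PTW} estimates from JUMP data, for their test matrix $p_{ij}=1/(i+1)$, and whenever a ride uses at most one bucket.

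Under (M), copies of $X$ from different buckets can be coupled so that they stay ordered. For each $j<i$, at rate $q_{ij}-q_{i+1,j}$ (with $q_{Kj}=0$), move every copy in $\{j+1,\dots,i\}$ to $j$. These moves preserve order and give each copy the correct rates.

\paragraph{Swapping:} The choice weights are $g_0\ge\dots\ge g_{K-1}>0$, with ties allowed. Put $G=\mathrm{diag}(g)$ and $R=g_0/g_{K-1}$. A \emph{schedule} is a measurable, locally bounded function $c(t)\ge0$, the rate of swaps per scooter. It replaces the constant $\lambda\gamma$ of \cite{PTW}, so it is proportional to the number of swappers on duty. The distribution $y(t)$ of the fleet over the buckets solves
\begin{equation}\label{ode}
\dot y=y\,(Q-\theta(t)G)+c(t)\one_{K-1},\qquad \theta(t)=\frac{c(t)}{y(t)\cdot g}.
\end{equation}
We write $C(s,t)=\int_s^tc$ and $\Theta(s,t)=\int_s^t\theta$.

\paragraph{Cohorts:} A \emph{cohort} started at time $s$ is a solution of $\dot z=z(Q-\theta(t)G)$ with $0\le z(s)\le y(s)$. It follows a set of batteries until they are removed. It satisfies $0\le z\le y$ and loses total mass at rate $\theta\,z\cdot g\le c$.

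\subsection{Two Staffing Problems}

We begin with constant staffing. Let $A_t=\int_0^tg_{X_s}\,ds$.

\begin{proposition}[Constant Staffing]\label{prop:eq}
For $c\equiv a>0$, Equation \eqref{ode} has a unique equilibrium $y^*$, which attracts every solution. With $\theta^*=a/(y^*\cdot g)$ and $F(a)=y_0^*$, we have $\theta^*g_0\ge a$ and
\begin{equation}\label{eq:eq}
\frac1a=\E\int_0^\infty e^{-\theta^*A_t}dt,\qquad F(a)=\frac{a}{\theta^*g_0}\,\E e^{-\theta^*A_\tau}.
\end{equation}
As $a$ increases, $\theta^*$ increases and $F$ decreases continuously and strictly from $1$ to $0$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

Fix a target $x\in(0,1)$ and define
\[
\con=F^{-1}(x),\qquad \var=\inf\{\bar c:\ \bar y_0\le x\},\qquad S=\con/\var\ge1.
\]
The infimum is over all schedules and initial states. The rate $\con$ is what the staffing algorithm of \cite{PTW} prescribes once its correction of order $N^{-1/2}$ for a fleet of $N$ scooters is dropped. We call $S$ the \emph{saving factor}.

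\paragraph{Remark:} If demand is a positive function $\mu(t)$ with infinite integral, we can measure time by cumulative demand and recover \eqref{ode}. Then $S$ compares staffing in proportion to demand with the best schedule, and all averages are taken per customer.

\section{The Value of Shift Work}\label{sec:main}

Throughout, we put
\[
L=\log(1/x),\qquad M=\min\{K/e,\ R,\ L\}.
\]
Let $S^*(K,R,x)$ be the supremum of $S$ over all systems that have $K$ buckets, weight ratio $R$ and monotone usage.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under (M), we have $S\le\min\{R,1/x\}$ and
\begin{equation}\label{eq:upper}
S\le\Lambda+11\,S^{4/5},\qquad\text{where}\quad \Lambda=\min\left\{((K-1)!)^{1/(K-1)},\ \log(2/x)\right\}.
\end{equation}
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For $K\ge3$, $R\ge1$, $x\in(0,1)$ and every $b>0$,
\begin{equation}\label{eq:lower}
S^*(K,R,x)\ge\frac{b\,e^{-b/(K-2)}}{(1+b/R)(1+b/L)}.
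\end{equation}
The bound is obtained with periodic on-off schedules for which $\limsup_{t\to\infty}y_0(t)\le x$ from every initial state.
\end{theorem}

\begin{corollary}[Size of the Saving]\label{cor}
There is an absolute constant $C_0$ such that, for all $K,R,x$,
\[
\max\{1,M/11\}\le S^*(K,R,x)\le M+C_0(1+M^{4/5}).
\]
If $M\to\infty$ and the other two of $K/e,R,L$ have larger order than $M$, then $S^*/M\to1$. Moreover, $\sup_{K,x}S^*(K,R,x)=R$ for every $R\ge1$.
\end{corollary}

\begin{proof}
By \eqref{eq:upper}, either $S\le22^5$ or $S\le2\Lambda$. Hence $S\le\Lambda+O(1+\Lambda^{4/5})$. Stirling's formula gives $((K-1)!)^{1/(K-1)}=K/e+O(\log K)$. Together with $S\le R$, this proves the upper bound.

If $K\ge4$, then $M\le K-2$, and $b=M$ in \eqref{eq:lower} gives $S^*\ge M/(4e)\ge M/11$. If $K\le3$, use $S^*\ge1$. For the limits, take $b=K-2$ when $M=K/e$. Otherwise take $b$ to be the geometric mean of the two smallest of $K/e,R,L$. The latter choice also gives $S^*\to R$ when $R$ is fixed and $K,L\to\infty$.
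\end{proof}

The cost of a shift is described by the convex decreasing function
\begin{equation}\label{eq:k}
k_R(\varepsilon)=\Big(1-\frac1R\Big)(1-\varepsilon)+\frac1R\log\frac1\varepsilon,
\qquad k_R'(\varepsilon)=-\frac{R\varepsilon+1-\varepsilon}{R\varepsilon},\qquad 0<\varepsilon\le1.
\end{equation}
This is the number of swaps per scooter that leaves a fraction $\varepsilon$ of the old batteries in place, when old batteries have weight $R$ and new ones have weight $1$. The calculation is like the large population analysis of successive sampling in Ros\'en \cite{Rosen}.

\begin{lemma}[One Shift]\label{lem:shift}
Let $g=(R,\dots,R,1)$ and $Rq_{K-1}h<1$. If $C(s,s+h)=k_R(\varepsilon)/(1-Rq_{K-1}h)$, then $e^{-R\Theta(s,s+h)}\le\varepsilon$ and $1-y_{K-1}(s+h)\le\varepsilon+q_{K-1}h$.
\end{lemma}

\begin{proof}
Put $\zeta=1-y_{K-1}$. Since $\dot\zeta=q_{K-1}y_{K-1}-R\theta\zeta$, we have $\zeta(t)\le e^{-R\Theta(s,t)}+q_{K-1}h$ on $[s,s+h]$. Integrating $c=\theta(1+(R-1)\zeta)$ over this interval gives $C\le k_R(e^{-R\Theta})+Rq_{K-1}h\,\Theta$. As $\Theta\le C$, it follows that $k_R(e^{-R\Theta})\ge k_R(\varepsilon)$.
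\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $n=K-2$ and $g=(R,\dots,R,1)$. Let $q_{K-1,n}=\omega$ and $q_{i,i-1}=1$ for $1\le i\le n$, with all other rates zero. This system satisfies (M). The passage time $\Gamma$ from bucket $n$ to bucket $0$ is a sum of $n$ independent unit exponentials.

In equilibrium at rate $a$,
\[
F(a)=(1-y^*_{K-1})(1+R\theta^*)^{-n},\qquad y^*_{K-1}\le a/\omega,\qquad R\theta^*(1-y^*_{K-1})\le a.
\]
Thus $\liminf_{\omega\to\infty}F(a)\ge(1+a)^{-n}$, and so $\liminf_{\omega\to\infty}\con\ge e^{L/n}-1$.

Now fix $\omega$ and $T>0$, and let $h$ be small. Start a shift as in Lemma \ref{lem:shift}, with $\varepsilon=e^{-b}$, every $T-h$ time units. An interval of length $r$ contains at least $\lfloor r/T\rfloor$ complete shifts, so $e^{-R\Theta(t-r,t)}\le e^{b-br/T}$. All buckets below the top have the same removal rate $R\theta$. Therefore
\begin{align*}
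y_0(t)&\le e^{-R\Theta(0,t)}+\int_0^t\omega y_{K-1}(s)\,e^{-R\Theta(s,t)}\,\PP(\Gamma\le t-s)\,ds\\
&\le e^{-R\Theta(0,t)}+\E\left[\one\{\Gamma\le t\}\,\zeta(t-\Gamma)\,e^{-R\Theta(t-\Gamma,t)}\right]
\le e^{b-bt/T}+e^b(1+b/T)^{-n}.
\end{align*}
Choose $T$ by $b/T=e^{(L+b)/n}-1$, which makes the last term equal to $x$. Letting $h\to0$ gives $\var\le k_R(e^{-b})/T\le(1+b/R)/T$ for every $\omega$. Hence
\[
S^*\ge\frac{b}{1+b/R}\cdot\frac{e^{L/n}-1}{e^{(L+b)/n}-1}\ge\frac{b}{1+b/R}\cdot e^{-b/n}\frac{L}{L+b},
\]
where the last step uses that $(1-e^{-r})/r$ is decreasing.
\end{proof}

\section{Upper Bound for Arbitrary Schedules}\label{sec:upper}

We now prove Theorem \ref{thm:upper}, and we assume (M) throughout this section. The difficulty is that a bound on $\bar c$ gives no bound on the removal rates $\theta g_i$ that is uniform in the weights. We get around this by finding time windows in which a fixed fraction of the fleet has large weight. These scooters absorb swaps, and by monotonicity they also supply empty scooters. The proof uses three lemmas, which are proved in the Appendix.

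\begin{lemma}[Time in the Upper Buckets]\label{lem:time}
Let $B=\{m+1,\dots,K-1\}$ with $m\ge0$, let $y_B=\sum_{i\in B}y_i$, and let $v$ be the expected time that $X$ spends in $B$ when started from $K-1$. Every schedule with $\bar c<\infty$ has $\bar y_B\le\bar c\,v$. The equilibrium at rate $a$ satisfies
\[
av\le y_B^*+v\,\theta^*\sum_{i\in B}y_i^*g_i.
\]
\end{lemma}

\begin{lemma}[Comparison of Emptying Rates]\label{lem:comp}
Let $1\le m\le K-1$ and $\kappa\ge0$, and let $\sigma_0,\dots,\sigma_m\ge0$ satisfy $\sigma_j\le q_{mj}$ for $j<m$. For $1\le j\le m$, let
\begin{align*}
\dot z_j&=\sum_{j<i\le m}z_iq_{ij}-(q_j+\theta(t)g_j)z_j,&z_j(s)&\ge0,\\
\dot u_j&=\sigma_j+\sum_{j<i\le m}u_iq_{ij}-(q_j+\theta(t)g_j+\kappa)u_j,&u_j(s)&=0.
\end{align*}
Then at all times after $s$, with sums over $1\le i\le m$,
\[
\sum_iz_iq_{i0}\ \ge\ \frac{\sum_iz_i}{1+\sum_iu_i}\Big(\sigma_0+\sum_iu_iq_{i0}\Big).
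\]
\end{lemma}

Lemma \ref{lem:comp} is a hazard rate comparison. Preservation of this order by Markov chains is classical, see Keilson and Sumita \cite{KS} and Kijima \cite{Kijima}. We need a version with a source and time varying removal, so we prove it directly. The next lemma produces the constant $1/e$.

\begin{lemma}[Deadlines and Discounting]\label{lem:dead}
Let $\beta=((K-1)!)^{1/(K-1)}$. For all $T>0$, all $j$ and all nonnegative vectors $f$,
\[
\E_j\Big[\one\{\tau\le T\}\,e^{-\int_0^\tau f_{X_s}ds}\Big]\ge\E_j\Big[e^{-\int_0^\tau(f_{X_s}+\beta/T)\,ds}\Big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $a=\con$, with equilibrium $y^*$, so that $y_0^*=x$. Take any schedule with $\bar y_0\le x$ and $\bar c<\infty$. It suffices to prove the stated bounds for $\rho=a/\bar c$. We do so in five steps.

\medskip\noindent\textbf{Step 1: The bounds $1/x$ and $R$.}
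Apply Lemma \ref{lem:time} with $m=0$. Its first part gives $1-x\le\bar c\,v$, so $\bar c>0$. Since $\theta^*\sum_{i\ge1}y_i^*g_i=a-\theta^*g_0x\le a(1-x)$, its second part gives $avx\le1-x$. Hence $\rho\le1/x$.

Next fix $t$, and consider a scooter that drains according to $Q$ and is reset to $K-1$ at the points of an independent Poisson process with rate $Rc(\cdot)$. Let $\psi_i(s)$ be its probability of being empty at time $t$ if it is in bucket $i$ at time $s$. The ordered coupling gives $\psi_i\ge\psi_{K-1}$. By the backward equation and $\theta g_i\le Rc$,
\[
\frac{d}{ds}\,y\cdot\psi=\sum_iy_i(Rc-\theta g_i)(\psi_i-\psi_{K-1})\ge0.
\]
Thus $y_0(t)\ge\psi_{K-1}(0)=\E[\one\{\tau\le t\}e^{-RC(t-\tau,t)}]$. Averaging over $t$ with Jensen's inequality and Fatou's lemma yields $x\ge\E e^{-R\bar c\tau}$.

On the other hand, $\phi_i=\E_ie^{-a\tau}$ is nonincreasing in $i$, and $(Q\phi)_i=a\phi_i-a\one\{i=0\}$. Multiplying the equilibrium equation by $\phi$ and using Chebyshev's inequality gives
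\[
0=a\,y^*\cdot\phi-ax+a\phi_{K-1}-\theta^*\sum_iy_i^*g_i\phi_i\le a(\phi_{K-1}-x).
\]
So $\E e^{-R\bar c\tau}\le x\le\E e^{-a\tau}$, which implies $\rho\le R$.

\medskip\noindent\textbf{Step 2: Good windows.}
Define $\delta$ by $\rho\delta^5=8$. Since $7\cdot8^{1/5}<11$, it remains to prove $(1-7\delta)\rho\le\Lambda$. Suppose instead that
\begin{equation}\label{eq:contra}
(1-7\delta)\rho>\Lambda.
\end{equation}
In particular $\delta<1/7$. Rescale time so that $\bar c=1$ and $a=\rho$, and set
\[
T=1-4\delta,\qquad \ell=T+\delta,\qquad \kappa=\delta\rho,\qquad \theta^\circ=\frac{2\theta^*}{\delta^2\rho}\le\delta\theta^*.
\]
Let $m$ be the largest bucket with $\theta^*g_m\ge(1-\delta)\rho$. It exists because $\theta^*g_0\ge\rho$. Let $B$ be the possibly empty set of buckets above $m$. Lemma \ref{lem:time} gives $\rho v\le1+(1-\delta)\rho v$, and hence $\bar y_B\le1/(\delta\rho)$.

Call a time $t\ge\ell$ \emph{good} if
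\[
y_B(t-\ell)+C(t-\ell,t)+y_0(t)\le1-\delta.
\]
By Step 1, the left side has time average at most $1/(\delta\rho)+\ell+1/\rho\le1-2\delta$. By Markov's inequality, the good times have lower density at least $\delta/(1-\delta)$. Thus, for all large $H$, the set $\mathcal G_H$ of good times up to $H$ has measure
\begin{equation}\label{eq:density}
|\mathcal G_H|\ge\delta\max\{H,\ C(0,H)\}.
\end{equation}

Fix a good $t$, and let $z$ be the cohort of all batteries in buckets $0,\dots,m$ at time $t-\ell$. Its total mass at time $t$ is at least $1-y_B(t-\ell)-C(t-\ell,t)$, and $z_0(t)\le y_0(t)$. Since $\sum_{i\ge1}z_i$ is nonincreasing,
\begin{equation}\label{eq:mass}
\sum_{i=1}^mz_i\ge\delta\qquad\text{throughout }[t-\ell,t].
\end{equation}
In particular $m\ge1$. On this window $y\cdot g\ge\delta(1-\delta)\rho/\theta^*$, so $\theta\le2\theta^*c/(\delta\rho)$. With \eqref{eq:density}, this gives
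\begin{equation}\label{eq:clock}
\frac1{|\mathcal G_H|}\int_{\mathcal G_H}\theta(t-r)\,dt\le\theta^\circ\qquad\text{for every }r\in[0,\ell].
\end{equation}

\medskip\noindent\textbf{Step 3: Empty scooters at a good time.}
For $0\le j\le m$, let
\[
\sigma_j=\sum_{i>m}y_i^*q_{ij}+\rho\,\one\{j=K-1\}.
\]
This is the equilibrium flow into bucket $j$ from outside $\{0,\dots,m\}$. Flow balance on $B$ gives $\sum_j\sigma_j\le\rho$, and (M) gives $\sigma_j\le q_{mj}$ for $j<m$. Solving the equilibrium equations on $\{0,\dots,m\}$ gives
\begin{equation}\label{eq:flux}
\theta^*g_0x=\sum_{j=0}^m\sigma_j\,\E_je^{-\theta^*A_\tau}.
\end{equation}

For a good $t$, apply Lemma \ref{lem:comp} from time $t-\ell$. The vector $u$ has total inflow at most $\rho$ and removal rate at least $\kappa$, so $1+\sum_iu_i\le1+1/\delta\le8/(7\delta)$. By \eqref{eq:mass} and $y\ge z$,
\[
\sum_{i\ge1}y_iq_{i0}\ge\frac{7\delta^2}8\Big(\sigma_0+\sum_{i=1}^mu_iq_{i0}\Big)\qquad\text{on }[t-\ell,t].
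\]
By the Feynman--Kac formula, the expression in parentheses at time $t-r$ equals
\[
\sum_{j=0}^m\sigma_j\,\E_j\Big[\one\{\tau\le\ell-r\}\exp\Big(-\kappa\tau-\int_0^\tau\theta(t-r-\tau+s)\,g_{X_s}\,ds\Big)\Big].
\]
A battery that becomes empty at time $t-r$ is still in the fleet at time $t$ with probability $e^{-g_0\Theta(t-r,t)}$. Keeping only $r\le\delta$, for which $\ell-r\ge T$, we obtain
\begin{equation}\label{eq:point}
y_0(t)\ge\frac{7\delta^2}8\int_0^\delta\sum_{j=0}^m\sigma_j\,\E_j\Big[\one\{\tau\le T\}\,e^{-\kappa\tau-\int_0^{\tau+r}\theta(t-r-\tau+s)\,g_{X_s}ds}\Big]dr.
\end{equation}

\medskip\noindent\textbf{Step 4: Averaging over good times.}
For fixed $r$ and a fixed path of $X$, the exponent in \eqref{eq:point} is affine in the values of $\theta$ at lags in $[0,\ell]$. Average over $t\in\mathcal G_H$, use Jensen's inequality with \eqref{eq:clock} and \eqref{eq:density}, and let $H\to\infty$. This gives
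\[
x\ge\frac{7\delta^3}8\,\Psi\int_0^\delta e^{-\theta^\circ g_0r}dr,\qquad\text{where}\quad
\Psi=\sum_{j=0}^m\sigma_j\,\E_j\big[\one\{\tau\le T\}\,e^{-\kappa\tau-\theta^\circ A_\tau}\big].
\]
The integral is at least $(\theta^\circ g_0+1/\delta)^{-1}\ge\delta^2\rho/(3\theta^*g_0)$, because $\theta^*g_0\ge\rho$. Since $\rho\delta^5=8$, we conclude that
\begin{equation}\label{eq:psi}
\Psi\le\tfrac37\,\theta^*g_0x.
\end{equation}

\medskip\noindent\textbf{Step 5: Removing the deadline.}
For $i\le m$, the definition of $m$ and \eqref{eq:contra} give
\[
\theta^*g_i-(\kappa+\theta^\circ g_i)\ge(1-\delta)^2\rho-\delta\rho\ge(1-3\delta)\rho\ge\Lambda/T.
\]
If $\Lambda=\beta$, then Lemma \ref{lem:dead} and \eqref{eq:flux} give $\Psi\ge\theta^*g_0x$. If $\Lambda=\log(2/x)$, the paths with $\tau>T$ contribute at most $\rho e^{-\Lambda}\le\theta^*g_0x/2$ to \eqref{eq:flux}, and the other paths contribute at most $\Psi$. In both cases $\Psi\ge\theta^*g_0x/2$, which contradicts \eqref{eq:psi}.
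\end{proof}

\section{Insights to Scheduling Swappers}\label{sec:insights}

\subsection{The Optimal Schedule for Fine Buckets}

Theorem \ref{thm:lower} uses specially chosen weights. We now show that with fine buckets and regular drain, shifts help for every nonconstant continuous weight profile. Let $w$ be continuous and nondecreasing on $[0,\infty)$, with $w(0)=1$ and $w=R$ on $[1,\infty)$. Take
\begin{equation}\label{eq:fine}
q_{i,i-1}=K-1,\qquad g_i=w\Big(1-\frac i{K-1}\Big),
\end{equation}
with all other rates zero. Time is scaled so that $\E\tau=1$.

\begin{theorem}[One Shift per Discharge Cycle]\label{thm:fine}
Fix $w$ and $x$. For the systems \eqref{eq:fine},
\[
\lim_{K\to\infty}\var=k_R(x)=\Big(1-\frac1R\Big)(1-x)+\frac1R\log\frac1x.
\]
This value is approached by periodic on-off schedules that do not depend on $K$ and, for large $K$, keep $y_0(t)$ below $x$ by a fixed margin for all $t\ge1$ and all initial states. The limit of $\con$ also exists, and it exceeds $k_R(x)$ if and only if $R>1$.
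\end{theorem}

\begin{proof}
As $K\to\infty$, we have $\tau\to1$ in probability, and the used charge $1-X_s/(K-1)$ converges uniformly in probability to $\min\{s,1\}$.

\emph{No schedule does better.} Let $Z$ be the total mass of the cohort with $z(s)=y(s)$. Since $z\cdot g\le RZ$ and $(y-z)\cdot g\ge1-Z$,
\[
\dot Z\ge-c\,\frac{RZ}{RZ+1-Z}.
\]
By \eqref{eq:k}, $k_R(Z(t))\le C(s,t)$. For $\eta>0$ and $t\ge1+\eta$, it follows that
\[
y_0(t)\ge k_R^{-1}\big(C(t-1-\eta,t)\big)-\PP(\tau>1+\eta).
\]
The function $k_R^{-1}$ is convex and decreasing, so averaging gives $(1+\eta)\var\ge k_R(x+o(1))$. Let $K\to\infty$ and then $\eta\to0$.

\emph{Shifts attain the bound.} Fix $0<\eta<\min\{x,1/6\}$ and put $R'=w(1-4\eta)/w(2\eta)\ge1$. Every $1-2\eta$ time units, beginning at time $0$, start a shift of length $\eta$ that makes $k_{R'}(x-\eta)$ swaps per scooter.

Consider any shift after the first. It follows a pause of length $1-3\eta$, so all but $o(1)$ of the fleet begins the shift with weight at least $w(1-4\eta)$. Let $z$ be this cohort and $Z$ its mass. During the shift, the newly installed batteries have weight at most $w(2\eta)$, apart from a mass $o(1)$. Hence
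\[
\dot Z\le-c\,\frac{R'Z}{R'Z+1-Z+o(1)}.
\]
By \eqref{eq:k}, $Z\le x-\eta+o(1)$ at the end of the shift. Until the end of the next shift, the batteries installed in these two shifts have age at most $1-\eta$, so only a mass $o(1)$ of them is empty. All error terms are uniform in the initial state and the shift. Thus $y_0(t)\le x-\eta/2$ for $t\ge1$ and large $K$. The mean rate is $k_{R'}(x-\eta)/(1-2\eta)$, which tends to $k_R(x)$ as $\eta\to0$.

\emph{Constant staffing.} Put $W(s)=\int_0^sw$. For fixed $\theta^*$, dominated convergence in \eqref{eq:eq} shows that the rate and the empty fraction converge to $a_\infty$ and $V(1)$, where
\[
\frac1{a_\infty}=\int_0^\infty e^{-\theta^*W},\qquad V(s)=a_\infty\int_s^\infty e^{-\theta^*W}.
\]
As in Proposition \ref{prop:eq}, $V(1)$ decreases continuously and strictly from $1$ to $0$ in $\theta^*$. By monotonicity, $\con\to a_\infty$ for the value of $\theta^*$ with $V(1)=x$. For $0<s<1$,
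\[
\frac{e^{-\theta^*W(s)}}{1-e^{-\theta^*W(s)}}=\frac{\int_s^\infty we^{-\theta^*W}}{\int_0^swe^{-\theta^*W}}\le\frac{RV(s)}{1-V(s)}.
\]
This is an equality if $R=1$, and it is strict for small $s$ if $R>1$. Therefore
\[
k_R(x)=\int_0^1k_R'(V)V'\,ds=a_\infty\int_0^1e^{-\theta^*W}\,\frac{RV+1-V}{RV}\,ds\le a_\infty,
\]
with equality exactly when $R=1$.
\end{proof}

\paragraph{Remark:} These schedules also meet the probabilistic target of \cite{PTW}. Fix one of them and a large $K$, and let $Y^N$ be the empirical process of $N$ scooters. Theorem 4.1 of \cite{PTW} states that $Y^N\to y$ in probability, uniformly on bounded intervals, when the initial states converge and the rate is constant. We apply it on each piece of the schedule. By compactness of the simplex, $\sup_{1\le t\le2}\PP(Y_0^N(t)>x)\to0$ uniformly in the initial state. Restarting at the beginning of each period gives $\sup_{t\ge1}\PP(Y_0^N(t)>x)\to0$.

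\subsection{Non-Monotone Battery Usage}

When (M) fails, a new battery can be worse than a used one. A shift can then screen out bad batteries, and the bounds of Theorem \ref{thm:upper} break down.

\begin{theorem}[Unbounded Saving]\label{thm:unb}
Let $K=4$, $R>1$, $x\in(0,1)$ and $g=(R,R,1,1)$. Without (M), the supremum of $S$ over the usage rates is infinite.
\end{theorem}

\begin{proof}
Choose $p\in(0,1)$ and $\xi_0$ with $p<1-x<\xi_0<pR/(pR+1-p)$. Let the nonzero rates be
\[
q_{32}=p\omega,\qquad q_{30}=(1-p)\omega,\qquad q_{21}=1/\omega,\qquad q_{10}=\alpha.
\]
Put $\xi=y_2+py_3$. While $c=1$,
\[
\dot\xi=p-\frac{y_2}\omega-\frac{\xi}{R-(R-1)(y_2+y_3)},
\]
and after one unit of time $y_3\le e^{-\omega}+1/\omega$. Our choice of $\xi_0$ gives $\xi_0/(R-(R-1)\xi_0)<p$. So we can fix a large $\omega$ and some $\eta>0$ such that, after one unit of time, $\dot\xi\ge\eta$ whenever $\xi\le\xi_0$. A shift of length $D=1+1/\eta$ then ends with $\xi\ge\xi_0$, for every initial state and every $\alpha$.

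Follow each such shift by a pause of length $\alpha^{-1/2}$. During the pause, $\xi+y_1$ decreases at rate at most $\alpha$, and $y_0\le1-\xi-y_1$. Hence $\bar y_0\le1-\xi_0+(1+D)\sqrt\alpha$ and $\bar c\le D\sqrt\alpha$. It follows that $\var\to0$ as $\alpha\to0$.

In equilibrium at rate $a$, the balance equations give
\[
y_2^*+y_3^*\le a(\omega+1/\omega),\qquad R\theta^*y_0^*\ge(1-p)\omega y_3^*,\qquad R\theta^*(y_0^*+y_1^*)\le\omega y_3^*.
\]
Thus $F(a)\ge(1-p)(1-a(\omega+1/\omega))$. Since $1-p>x$, the rate $\con$ has a positive lower bound that does not depend on $\alpha$.
\end{proof}

\section{Numerical Example}\label{sec:num}

Shifts already help with five buckets. Take $\mu=1$ and the JUMP matrix of \cite{PTW}, so that
\begin{gather*}
q_{10}=0.097,\qquad (q_{20},q_{21})=(0.003,\,0.345),\qquad (q_{30},q_{31},q_{32})=(0.0008,\,0.022,\,0.329),\\
(q_{40},q_{41},q_{42},q_{43})=(0,\,0.004,\,0.021,\,0.446).
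\end{gather*}
Let $x=0.1$. For illustration we choose $g=(R,R,R,R,1)$ with $R$ large, which describes swappers who only avoid the top bucket.

With $\theta^*=0.2/R$ and $R\to\infty$, Equation \eqref{eq:eq} gives $a\to0.1403\ldots$ and $F(a)\to0.1018\ldots$. Hence $\con>0.14$ for large $R$. Now use the shifts of Lemma \ref{lem:shift} with period $9$ and $\varepsilon=0.0002$. As $h\to0$, the average empty fraction is at most
\[
\varepsilon+\tfrac19\,\E(9-\tau)^+\le\varepsilon+\tfrac{e^2}3\,\E e^{-\tau/3}<0.1.
\]
Here we used $r^+\le e^{r-1}$, and first step analysis gives $\E e^{-\tau/3}\approx0.04044$. So $\var\le1/9$ for large $R$, and shifts save at least $20\%$ of the swaps.

\section{Conclusion}\label{sec:concl}

In the mean field e-scooter model, constant demand does not imply that constant staffing is efficient. Under monotone usage, a large saving from shifts requires many buckets, selective swappers and a strict target, and the smallest of $K/e$, $R$ and $\log(1/x)$ determines its worst case size.

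Several questions remain. Our constant $C_0$ is large, so at practical sizes $\min\{R,1/x\}$ is the more useful bound. We have not found the leading constant when the two smallest of the three terms are comparable. It would also be useful to understand the effect of a cap on the number of swappers on duty, and to allow several unrideable buckets with different weights.

\section{Appendix}

\subsection*{Proof of Constant Staffing Results}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
The equilibria are the probability vectors of the form $y^*=a\one_{K-1}(\theta^*G-Q)^{-1}$ with $\theta^*>0$. For such a vector, $\theta^*y^*\cdot g=a$ holds automatically, and so $\theta^*g_{K-1}\le a\le\theta^*g_0$. The Feynman--Kac formula for its total mass and its $0$th coordinate gives \eqref{eq:eq}. The first equation there defines a continuous increasing bijection between $\theta^*$ and $a$, so the equilibrium exists and is unique.

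Let $t(\cdot)$ be the inverse of $t\mapsto A_t$. A change of variable gives
\[
\frac{\theta^*}a=\E\int_0^\infty\frac{e^{-r}}{g_{X_{t(r/\theta^*)}}}\,dr.
\]
The weight is nondecreasing along each path. So this expression is nondecreasing in $\theta^*$, and it tends to $1/g_0$ as $\theta^*\to0$. Also $\E e^{-\theta^*A_\tau}$ decreases strictly from $1$ to $0$. This proves the claims about $F$.

For attraction we use Doeblin's argument. The Jacobian of \eqref{ode} is the generator obtained from $Q$ by adding jumps from $i$ to $j$ at rate $\theta g_i\,y_jg_j/(y\cdot g)$. The added jumps have total rate at most $Ra$. Hence the derivative of the time one flow is a stochastic matrix whose $0$th column is at least $e^{-Ra}\min_i\PP_i(\tau\le1)>0$. The time one flow is therefore a strict $\ell^1$ contraction of the simplex.
\end{proof}

\subsection*{Proof of Upper Bound Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:time}]
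Let $v_i$ be the expected time in $B$ from bucket $i$, and let $\mathbf v=(v_i)$. Then $v_i=0$ outside $B$ and $(Q\mathbf v)_i=-\one\{i\in B\}$. The ordered coupling gives $0\le v_i\le v$. From \eqref{ode},
\[
\frac d{dt}\,y\cdot\mathbf v=-y_B-\theta\sum_{i\in B}y_ig_iv_i+cv.
\]
For the first claim, drop the middle term and average over time. For the second, set the derivative to zero and use $v_i\le v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Add an index $m+1$ with $z_{m+1}=0$ and $u_{m+1}=1$. In this proof only, put $q_{m+1,j}=\sigma_j$. Let $Z_j=\sum_{i=j}^{m+1}z_i$ and $U_j=\sum_{i=j}^{m+1}u_i\ge1$. We show by downward induction on $j\in\{1,\dots,m\}$ that, at all times after $s$,
\[
D_j=z_jU_{j+1}-u_jZ_{j+1}=Z_jU_{j+1}-U_jZ_{j+1}\ge0.
\]
First, $D_m=z_m\ge0$. Let $0\le j<m$ and suppose that $D_i\ge0$ for all $i>j$. Then $Z_i/U_i\le Z_{j+1}/U_{j+1}$ for $i>j$. Summation by parts gives
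\begin{equation}\label{eq:abel}
U_{j+1}\sum_{i>j}z_if_i\ge Z_{j+1}\sum_{i>j}u_if_i
\end{equation}
for every nonincreasing $f$ on $\{j+1,\dots,m+1\}$.

Suppose $j\ge1$. By (M) and the assumption on $\sigma$, we may take $f_i=q_{ij}$ in \eqref{eq:abel}. With $r=q_j+\theta g_j$, this yields
\[
\dot z_jU_{j+1}-\dot u_jZ_{j+1}\ge-rD_j+\kappa u_jZ_{j+1}.
\]
Next take $f_i=\theta g_i+\sum_{k\le j}q_{ik}$ for $j<i\le m$, and $f_{m+1}=0$. This function is also nonincreasing. With $\varphi=\sum_{i>j}u_if_i/U_{j+1}$, we get
\[
\dot Z_{j+1}=-\sum_{i>j}z_if_i\le-\varphi Z_{j+1},\qquad \dot U_{j+1}\ge-(\varphi+\kappa)U_{j+1}.
\]
The last two displays give $\dot D_j\ge-(r+\varphi+\kappa)D_j$. Since $D_j(s)=z_j(s)\ge0$, the induction is complete. The lemma is \eqref{eq:abel} with $j=0$ and $f_i=q_{i0}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dead}]
Both sides equal $1$ when $j=0$. Otherwise rescale time so that $T=1$, and split both sides according to the route $j=i_1>\dots>i_n>0$, where $n\le K-1$. Put $\alpha_k=q_{i_k}+f_{i_k}$. After cancelling the product of the jump rates along the route, we must show that
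\begin{equation}\label{eq:simplex}
I_n(\alpha):=\int_{t_k\ge0,\ \sum t_k\le1}e^{-\sum\alpha_kt_k}\,dt\ \ge\ \prod_{k=1}^n\frac1{\alpha_k+\beta}.
\end{equation}

We prove this for all $\alpha\ge0$, with the convention $I_0=1$. Let $J(t)$ be the integral over $t_1,\dots,t_{n-1}$ with $t_n=t$ fixed, so that $J=0$ for $t>1$. By Pr\'ekopa's theorem $J$ is log-concave on $[0,\infty)$, and hence $J(t+t')J(0)\le J(t)J(t')$. This is the ``new better than used'' property of reliability theory. It gives
\[
\int_0^\infty J=I_n(\alpha)+\int_0^\infty\alpha_ne^{-\alpha_nt}\int_0^\infty J(t+t')\,dt'\,dt
\le I_n(\alpha)\Big(1+\frac{\alpha_n}{J(0)}\int_0^\infty J\Big).
\]
Equivalently,
\[
\frac1{I_n(\alpha)}\le\frac1{I_n(\alpha_1,\dots,\alpha_{n-1},0)}+\frac{\alpha_n}{I_{n-1}(\alpha_1,\dots,\alpha_{n-1})}.
\]
The function $I_n$ is symmetric and $I_n(0)=1/n!$. Induction on the number of nonzero coordinates therefore gives
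\[
\frac1{I_n(\alpha)}\le\sum_{E\subseteq\{1,\dots,n\}}(n-|E|)!\prod_{k\in E}\alpha_k\le\prod_{k=1}^n(\alpha_k+\beta).
\]
The last step uses $k!\le\beta^k$ for $0\le k\le K-1$. This proves \eqref{eq:simplex}.
\end{proof}

\end{document}
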